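# A Short Proof of the Strong Gaussian Approximation for Parallel Quantile SGD under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Hu, Sun and Wu showed that their locally private quantile estimator, which pools a growing number of stochastic gradient chains, can be coupled almost surely with an average of i.i.d. Gaussian variables. We give a short, self-contained proof. We bound the mean and the $\mathcal L_p$ norm of one remainder in one chain, and independence and the Borel–Cantelli lemma then handle all chains and all times. The only substantial outside results are Rosenthal's inequality and the strong invariance principle for i.i.d. sums. The argument covers the whole stated range for the number of chains and every deterministic allocation of the data. We also show that an implicit regularity condition on the step sizes cannot simply be dropped.

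## 1 Introduction

Under local differential privacy (LDP), each user randomizes a record before the analyst sees it [6]. A quantile can still be estimated online by running stochastic gradient descent (SGD) on one randomized bit per user [12]. To monitor such an estimate continuously, one builds an asymptotic confidence sequence, which calls for an almost sure Gaussian approximation [15].

Several approximations are available for averaged SGD. For smooth losses, [16] gives an almost sure result and [18] a mean-square result for use with parallel runs. For quantiles under LDP, Cai, Hu, Sun and Wu [2, Theorem 1] obtain an almost sure result in which the number of chains grows with the sample size. The extended version [3, Theorem 5] gives a polynomial rate under a stronger growth restriction.

The proof in [2] follows [13, 16] in expanding each chain into five terms, with weights that are sums of products of contraction factors. It imports estimates for the weights from [16] and moment bounds from [7]. The terms are then summed over chains by separate arguments, which distinguish whether the newest chain has caught up with the others.

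Our contributions are the following.

(i) We reprove [2, Theorem 1] with a single almost sure estimate. There are no product weights, no appeals to Kronecker's lemma and no cases for the chain lengths.

(ii) We prove the required moment bounds in a few lines, using the Taylor tails of $\cosh$ as Lyapunov functions. No result on stochastic approximation is assumed.

(iii) The same estimate yields the rate of [3]. A separate argument, not needed for (i), treats irregular step sizes.

Most ingredients have precedents. Summation by parts is a standard device for averaged SGD; see, for example, [1]. Comparing the noise with its value at the target goes back to [13], and Lemma 1 is a form of Chung's lemma [4]. Induction over Lyapunov functions with exponential growth comes from [7, 5], which use $\Phi^q e^{\Phi}$ for the population loss $\Phi$. Our choice of functions shortens that induction. Separating bias from fluctuation is the usual way to bound the mean squared error of one-shot averaging [17, 8], and here it gives the almost sure statement.

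Section 2 recalls the estimator, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodologies

Let $\xi_1,\xi_2,\dots$ be i.i.d. with distribution function $F$ and density $f$, and let $F(x^*)=\tau\in(0,1)$. Fix a truthful response rate $r\in(0,1]$. User $i$ holds $\zeta_i=(\xi_i,W_i,V_i)$, where $W_i\sim\mathrm{Bernoulli}(r)$, $V_i\sim\mathrm{Bernoulli}(1/2)$, and all these variables are independent. The private gradient of [12, 2] can be written as a bit minus a constant:

$$G(x,\zeta)=W\mathbf 1\{\xi\le x\}+(1-W)(1-V)-\pi,\qquad \pi=r\tau+\frac{1-r}{2}.\tag{1}$$

A deterministic rule assigns each arriving observation to one chain. Algorithm 1 of [2] is one such rule, but any other is allowed. Write $\zeta_{k,t}$ for the $t$-th observation given to chain $k$. All chains start at a fixed point $x_0$ and, with steps numbered from one, follow

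$$x_{k,t}=x_{k,t-1}-\eta_tG(x_{k,t-1},\zeta_{k,t}),\qquad t\ge1.\tag{2}$$

At time $T$ there are $\kappa=\kappa(T)$ independent chains, with lengths $T_1+\dots+T_\kappa=T$. The estimator is

$$\widehat x_T=\frac1T\sum_{k=1}^{\kappa}\sum_{t=1}^{T_k}x_{k,t}.\tag{3}$$

## 3 Theoretical results

We work under the following assumptions.

- (A1) The density $f$ is continuous, with $f(x^*)>0$.
- (A2) The density $f$ is Lipschitz.
- (A3) The steps are positive and $\eta_t\asymp t^{-a}$, where $1/2<a<1$.
- (A4) The number of chains satisfies $\kappa=o(T^{1-1/(2a)})$.

These follow from the assumptions of [2], where $f'$ is bounded and, in addition, $\kappa\to\infty$.

Assumption (A3) needs a comment. Although [2] states only the order of $\eta_t$, its proof uses estimates from [16], where $\eta_t=\eta_0t^{-a}$. The extended version [3] assumes this form explicitly. Theorem 1 allows any eventually nonincreasing steps, and Theorem 2 shows that the order condition alone is insufficient.

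**Theorem 1** *Let (A1)–(A4) hold with $\eta_t$ eventually nonincreasing, and put*

$$\sigma^2=\frac{1-r^2(2\tau-1)^2}{4r^2f^2(x^*)}.$$

*On a possibly enlarged probability space, there are i.i.d. $\mathcal N(0,\sigma^2)$ variables $Z_i$ such that*

$$\left|\widehat x_T-x^*-\frac1T\sum_{i=1}^TZ_i\right|=o_{a.s.}\left(\sqrt{\frac{\log\log T}{T}}\right).\tag{4}$$

This is Theorem 1 of [2]. The centering by $x^*$ is omitted from the display there but appears in its proof.

Our argument explains (A4). After its i.i.d. part is removed, the sum of $n$ iterates has mean $\mathcal O(n^{1-a})$ and fluctuations polynomially smaller than $\sqrt n$. Over $\kappa$ chains the means add up to $\mathcal O(\kappa^aT^{1-a})$, and (A4) says exactly that $\kappa^aT^{1-a}=o(\sqrt T)$. The corresponding bound in [2] has an extra factor $\log^{1+\epsilon}T$, so as written it requires a logarithmic margin in (A4). Our bound requires none.

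**Corollary 1** *In Theorem 1, the $Z_i$ can be chosen so that the error is $o_{a.s.}(T^{-1/2})$. If $\kappa=\mathcal O(T^{1-b})$ with $1/(2a)<b\le1$, the error is $o_{a.s.}(T^{-1/2-\lambda})$ for every*

$$\lambda<\min\{ab-1/2,\ b(1-a)/2\}.$$

This contains [3, Theorem 5], whose threshold for $\lambda$ is a minimum of four quantities that include these two.

The next theorem removes monotonicity. It shows that (4) holds for every step sequence in (A3) under which the estimator has the claimed normal limit.

**Theorem 2** *Let (A1)–(A4) hold.*

*(a) If $\sqrt T(\widehat x_T-x^*)$ converges in distribution to $\mathcal N(0,\sigma^2)$, the conclusion of Theorem 1 holds.*

*(b) If $\eta_t=t^{-a}$ for odd $t$ and $\eta_t=3t^{-a}$ for even $t$, no i.i.d. $\mathcal N(0,\sigma^2)$ sequence satisfies (4).*

## 4 Concluding remark

The strong Gaussian approximation for parallel quantile SGD follows from two fixed-time bounds on a single chain. The schedule that creates and fills the chains enters only through $\sum_kT_k=T$.

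The argument has limitations. It uses bounded gradients and an allocation that does not depend on the data. It concerns the Gaussian approximation only, and we have not revisited the variance estimators with which [2, 3] form confidence sequences.

## A Proofs

Translate so that $x^*=0$. Constants, including those in $\lesssim$, may depend on $F,r,\tau,x_0$, the step sequence and the moment order, but not on $t,n,k,T$. When a single chain is considered, we write $x_t$ for $x_{k,t}$.

Put $g(x)=\mathbb EG(x,\zeta)=r\{F(x)-\tau\}$ and $H=rf(0)>0$. By (1), (A1) and (A2), we have $|G|\le1$, $xg(x)>0$ for $x\ne0$, and

$$|g(x)-Hx|\lesssim x^2,\qquad \mathbb E\{G(x,\zeta)-G(0,\zeta)\}^2=|g(x)|\lesssim|x|.\tag{5}$$

The variables $Y_i=-G(0,\zeta_i)/H$ are i.i.d., bounded and centered, with variance $\pi(1-\pi)/H^2=\sigma^2$.

Theorem 1 uses two classical results.

*Rosenthal's inequality* [9, Theorem 2.12]. For $p\ge2$ and martingale differences $d_1,\dots,d_n\in\mathcal L_p$,

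$$\Big\|\sum_td_t\Big\|_p^2\le C_p\Big\|\sum_t\mathbb E(d_t^2\mid\mathcal F_{t-1})\Big\|_{p/2}+C_p\Big(\sum_t\|d_t\|_p^p\Big)^{2/p}\le2C_p\sum_t\|d_t\|_p^2.\tag{6}$$

*Strassen's invariance principle* [14]. If $Y_i$ are i.i.d. and centered with variance $\sigma^2$, then on a possibly enlarged space there are i.i.d. $\mathcal N(0,\sigma^2)$ variables $Z_i$ with $\sum_{i\le T}(Y_i-Z_i)=o_{a.s.}(\sqrt{T\log\log T})$.

### A.1 The Gaussian approximation

**Lemma 1** *Let $c,C,\theta>0$. If $0\le u_t\le(1-c\eta_t)u_{t-1}+C\eta_tt^{-\theta}$ for all large $t$, then $u_t\lesssim t^{-\theta}$.*

**Proof:** Since $\eta_t\to0$ and $1/t=o(\eta_t)$, for all large $t$ we have

$$0\le(1-c\eta_t)(t-1)^{-\theta}\le(1-c\eta_t/2)t^{-\theta}.$$

Hence $u_t\le Kt^{-\theta}$ passes from $t-1$ to $t$ whenever $K\ge2C/c$. Take $K$ large enough to start the induction. ∎

**Lemma 2** *Under (A1)–(A3), $\|x_t\|_p\lesssim t^{-a/2}$ for each $p\ge1$, and $|\mathbb Ex_t|\lesssim t^{-a}$.*

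**Proof:** For integers $q\ge0$, let

$$\varphi_q(x)=\sum_{j\ge q}\frac{x^{2j}}{(2j)!},\qquad u_{q,t}=\mathbb E\varphi_q(x_t).$$

The expectations are finite because each $x_t$ is bounded. We have $\varphi_0''=\varphi_0=\cosh$ and $\varphi_q''=\varphi_{q-1}$ for $q\ge1$. Thus $\varphi_q''$ is nonnegative and convex, so on any interval it is at most the sum of its endpoint values. Taylor's formula, (2) and $|G|\le1$ give

$$u_{q,t}\le u_{q,t-1}-\eta_t\mathbb E(g\varphi_q')(x_{t-1})+\eta_t^2\,\mathbb E\{\varphi_q''(x_{t-1})+\varphi_q''(x_t)\}.\tag{7}$$

We show by induction on $q$ that $u_{q,t}\lesssim t^{-aq}$.

For $q=0$, use $g\varphi_0'\ge0$ and $\cosh x_t\le e^{\eta_t}\cosh x_{t-1}$ to get $u_{0,t}\le(1+C\eta_t^2)u_{0,t-1}$. Since $\sum_t\eta_t^2<\infty$, the sequence $u_{0,t}$ is bounded.

For $q\ge1$, the ratio $g\varphi_q'/\varphi_q$ is continuous and positive away from zero. Its limits at $0$, $+\infty$ and $-\infty$ are $2qH$, $r(1-\tau)$ and $r\tau$, so it is bounded below by some $c>0$. By (7) and the induction hypothesis,

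$$u_{q,t}\le(1-c\eta_t)u_{q,t-1}+C\eta_tt^{-aq},$$

and Lemma 1 completes the induction. As $x^{2q}\le(2q)!\,\varphi_q(x)$, the moment bounds follow.

Finally, $\mathbb Ex_t=\mathbb Ex_{t-1}-\eta_t\mathbb Eg(x_{t-1})$. By (5) and the second moment bound, for large $t$,

$$|\mathbb Ex_t|\le(1-H\eta_t)|\mathbb Ex_{t-1}|+C\eta_tt^{-a}.$$

Apply Lemma 1 again. ∎

**Proof of Theorem 1:**

*Step 1: one chain.* Put $\varepsilon_t=G(0,\zeta_{k,t})$ and

$$R_n=\sum_{t=1}^n(Hx_t+\varepsilon_t),\qquad\beta=\max\{a/2,\,1-a\}<1/2.$$

We claim that, for every $p\ge4$,

$$|\mathbb ER_n|\lesssim n^{1-a},\qquad\|R_n\|_p\lesssim n^{\beta}.\tag{8}$$

The first bound follows from Lemma 2, since $\mathbb E\varepsilon_t=0$. For the second, set

$$\rho_t=g(x_{t-1})-Hx_{t-1},\qquad d_t=G(x_{t-1},\zeta_{k,t})-\varepsilon_t-g(x_{t-1}).$$

Recursion (2) reads

$$\frac{x_{t-1}-x_t}{\eta_t}=Hx_{t-1}+\varepsilon_t+\rho_t+d_t.\tag{9}$$

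Summing by parts gives

$$R_n=\Big(\frac1{\eta_1}-H\Big)x_0-\Big(\frac1{\eta_n}-H\Big)x_n+\sum_{t=2}^n\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)x_{t-1}-\sum_{t=1}^n(\rho_t+d_t).$$

By Lemma 2, the two boundary terms have $\mathcal L_p$ norm $\lesssim n^{a/2}$. The same bound holds for the first sum by telescoping. Indeed, $\|x_{t-1}\|_p\lesssim\eta_t^{1/2}$, and for all large $t$ monotonicity gives

$$0\le\eta_t^{1/2}\big(\eta_t^{-1}-\eta_{t-1}^{-1}\big)\le2\big(\eta_t^{-1/2}-\eta_{t-1}^{-1/2}\big).$$

The $d_t$ are martingale differences for the filtration generated by the chain's observations, and $|d_t|\le2$. By (5), $\mathbb E(d_t^2\mid\mathcal F_{t-1})\lesssim|x_{t-1}|$ and $|\rho_t|\lesssim x_{t-1}^2$. Hence Lemma 2 and (6) yield

$$\Big\|\sum_{t=1}^n\rho_t\Big\|_p\lesssim\sum_{t=1}^nt^{-a}\lesssim n^{1-a},\qquad\Big\|\sum_{t=1}^nd_t\Big\|_p^2\lesssim\sum_{t=1}^nt^{-a/2}+n^{2/p}\lesssim n^{1-a/2}.\tag{10}$$

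Since $1-a/2=a/2+(1-a)\le2\beta$, this proves (8).

*Step 2: all chains.* Let $R_{k,n}$ be the remainder of chain $k$, with $R_{k,0}=0$. Each observation belongs to exactly one chain, so

$$S_T:=T\widehat x_T-\sum_{i=1}^TY_i=\frac1H\sum_{k=1}^\kappa R_{k,T_k}.$$

For fixed $T$, the summands on the right are independent. By (8), (6) and the concavity of $n^{1-a}$ and $n^{2\beta}$,

$$|\mathbb ES_T|\lesssim\sum_kT_k^{1-a}\le\kappa^aT^{1-a},\qquad\|S_T-\mathbb ES_T\|_p^2\lesssim\sum_kT_k^{2\beta}\le\kappa^{1-2\beta}T^{2\beta}.$$

Given $\delta>0$, choose $p\ge4$ with $p\delta>1$. Markov's inequality gives

$$\mathbb P\big(|S_T-\mathbb ES_T|>\kappa^{1/2-\beta}T^{\beta+\delta}\big)\lesssim T^{-p\delta},$$

which is summable. By the Borel–Cantelli lemma,

$$S_T=\mathcal O_{a.s.}\big(\kappa^aT^{1-a}+\kappa^{1/2-\beta}T^{\beta+\delta}\big).\tag{11}$$

The first term is $o(\sqrt T)$ by (A4). Assumption (A4) also gives $\kappa\le\sqrt T$ eventually, so the second term is $o(\sqrt T)$ when $\delta<1/4-\beta/2$. Thus $S_T=o_{a.s.}(\sqrt T)$, and Strassen's invariance principle gives (4). ∎

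### A.2 Rates and irregular step sizes

**Proof of Corollary 1:** For bounded, centered i.i.d. $Y_i$, the coupling can be chosen with $\sum_{i\le T}(Y_i-Z_i)=\mathcal O_{a.s.}(\log T)$ [11]. This gives the first assertion. If $\kappa=\mathcal O(T^{1-b})$, then (11) becomes

$$S_T/\sqrt T=\mathcal O_{a.s.}\big(T^{-(ab-1/2)}+T^{-b(1/2-\beta)+\delta}\big).$$

Here $b(1/2-\beta)=\min\{b(1-a)/2,\ ab-b/2\}$ and $ab-b/2\ge ab-1/2$. Take $\delta$ small. ∎

**Proof of Theorem 2:** We use Kolmogorov's law of the iterated logarithm (LIL) [10]. If $U_i$ are independent, centered and uniformly bounded, and $s_T^2=\sum_{i\le T}\mathbb EU_i^2\to\infty$, then almost surely

$$\limsup_{T\to\infty}\frac{|\sum_{i\le T}U_i|}{(2s_T^2\log\log s_T^2)^{1/2}}=1.$$

If $s_T^2$ stays bounded, the series $\sum_iU_i$ converges almost surely.

*A weighted representation.* Define infinite-horizon versions of the weights in [13]:

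$$P_{t,s}=\prod_{j=t+1}^s(1-H\eta_j),\qquad B_t=\sum_{s\ge t}P_{t,s},\qquad w_t=H\eta_tB_t.$$

Choose $c>0$ with $H\eta_s\ge cs^{-a}$ for all $s$. For large $t$ and $s\ge t$, we have $P_{t,s}\ge0$ and

$$(s+1)^aP_{t,s+1}\le\{(s+1)^a-c\}P_{t,s}\le(s^a-c/2)P_{t,s}.$$

Summing over $s$ gives $0\le B_t\le2t^a/c$ for large $t$. The identity $B_{t-1}=1+(1-H\eta_t)B_t$ then shows that every $B_t$ is finite and that $w_t-1=B_t-B_{t-1}$. The bound on $B_t$ also makes $w_t$ bounded.

Multiplying (9) by $w_t$ and summing gives

$$\sum_{t=1}^n(Hx_t+w_t\varepsilon_t)=H(B_0-1)x_0-H(B_n-1)x_n-\sum_{t=1}^nw_t(\rho_t+d_t).$$

The left side has the same mean as $R_n$. The boundary terms have $\mathcal L_p$ norm $\lesssim n^{a/2}$, and the proof of (10) is unaffected by bounded deterministic weights. So the left side satisfies (8), and Step 2 applies to it. If observation $i$ is the $n_i$-th of its chain, we obtain

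$$T\widehat x_T=\sum_{i=1}^Tw_{n_i}Y_i+o_{a.s.}(\sqrt T).\tag{12}$$

Put $v_T=T^{-1}\sum_{i\le T}(w_{n_i}-1)^2$, which is bounded. Since

$$\Big|\sum_{i\le T}(w_{n_i}-1)\Big|=\Big|\sum_k(B_{T_k}-B_0)\Big|\lesssim\kappa^{1-a}T^a=o(T),$$

the sum in (12) has variance $\sigma^2T\{1+v_T+o(1)\}$.

*For (a):* By (12) and Lindeberg's theorem, $\sqrt T\,\widehat x_T/\sqrt{1+v_T}$ converges in distribution to $\mathcal N(0,\sigma^2)$. The hypothesis therefore forces $v_T\to0$. The variables $U_i=(w_{n_i}-1)Y_i$ then have $s_T^2=o(T)$, so $\sum_{i\le T}U_i=o_{a.s.}(\sqrt{T\log\log T})$. Now (12) and Strassen's invariance principle give (4).

*For (b):* Along even $t$,

$$w_t-3w_{t-1}=H\eta_t(w_t-1)+H(\eta_t-3\eta_{t-1})B_{t-1}\to0,$$

because $\eta_t-3\eta_{t-1}=\mathcal O(t^{-a-1})$. Thus $(w_t-1)-3(w_{t-1}-1)\to2$, and the Cauchy–Schwarz inequality gives

$$(w_t-1)^2+(w_{t-1}-1)^2\ge2/5-o(1).$$

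It follows that $\sum_{t\le n}(w_t-1)^2\ge n/6-C$ for all $n$, and hence $v_T\ge1/6-C\kappa/T$. By (12) and Kolmogorov's LIL,

$$\limsup_{T\to\infty}\frac{\sqrt T\,|\widehat x_T|}{\sqrt{2\log\log T}}\ge\sigma\sqrt{7/6}\quad\text{a.s.}$$

If (4) held, the LIL for Gaussian sums would make this upper limit equal to $\sigma$, a contradiction. ∎
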